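# Extra-gradient and Optimism in Periodic Games without a Common Equilibrium: Periodic Orbits, Reversed Separation, and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a periodic zero-sum game whose stage games share a unique fully mixed equilibrium, extra-gradient multiplicative weights (Extra-MWU) converges, while optimistic multiplicative weights (OMWU) can diverge. For games without a common equilibrium, Feng, Li, Panageas and Wang (2024) predicted from experiments that Extra-MWU converges to a periodic orbit and that OMWU diverges to the boundary. We settle both predictions for small step sizes. The first holds locally for almost every game. It holds globally for almost every $m\times n$ game if and only if $\min(m,n)\le2$. On an open set of $3\times3$ games the two predictions are reversed: OMWU converges to a periodic orbit from every fully mixed start, while Extra-MWU diverges to the boundary from an open set of starts. Finally, given any two smooth flows on compact manifolds, we construct a single periodic zero-sum game in which, for all small step sizes, Extra-MWU approximates the first flow on an attracting invariant manifold and OMWU approximates the second. In particular, either method can be chaotic while the other converges.

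## 1 Introduction

The study of learning in zero-sum games goes back to fictitious play (Robinson, 1951). Two players repeatedly face the problem
$$\max_{x\in\Delta_m}\min_{y\in\Delta_n}x^\top Ay,$$
and one asks where their strategies go. For a fixed matrix $A$, the last iterates of both OMWU (Daskalakis and Panageas, 2019; Orabona, 2026) and Extra-MWU (Mertikopoulos et al., 2019) converge. Optimism and extra-gradient are often viewed as two approximations of the same proximal method (Mokhtari et al., 2020).

Periodic payoffs, studied in continuous time by Fiez et al. (2021), distinguish the two methods. Feng et al. (2023) showed that in unconstrained periodic games extra-gradient converges while optimism can diverge. Feng, Li, Panageas and Wang (2024) proved the same on the simplex. These convergence results need an equilibrium shared by all the stage games, and a shared fully mixed equilibrium is destroyed by almost every perturbation of the payoffs.

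For $T$-periodic games without a common equilibrium, Feng et al. (2024, Section 6) drew two predictions from experiments:

- **(P1)** Extra-MWU converges to an orbit of period $T$.
- **(P2)** OMWU diverges to the boundary.

Fujimoto et al. (2025) analyzed continuous-time gradient descent-ascent with a moving equilibrium, and listed optimistic and extra-gradient methods as an open problem. This leads to our question.

*What do extra-gradient and optimism do when the equilibrium moves, and does extra-gradient keep its advantage?*

**Our contribution.** In each result the game is fixed first, and the conclusion holds for all sufficiently small step sizes.

- We prove (P1) locally for almost every game, and globally for almost every game in which some player has two actions (Theorem 3.1).
- In all larger sizes, and for every period $T\ge2$, (P1) fails on an open set of games. For $T\ge7$, OMWU converges globally on the same set, so (P2) fails too (Theorem 3.2).
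- The long-run dynamics of the two methods in one game can be prescribed arbitrarily and independently, up to a small $C^1$ error (Theorem 3.3).

**Technical Comparison.** Without a common equilibrium, the KL-divergence no longer decreases from round to round. We instead expand a whole period to second order in the step size, with an error that vanishes at pure profiles. Chae et al. (2024) used second-order expansions over an epoch for shuffled Euclidean extra-gradient in unconstrained problems.

Our divergence proof follows an elliptic cycle of a piecewise linear Hamiltonian flow. Such cycles appear in van Strien (2009) and Ostrovski and van Strien (2010), and Alishah et al. (2014) relate piecewise linear maps to flows near the boundary of a polytope. Our addition is an outward drift along the cycle, caused by the periodic payoffs.

Andrade et al. (2021) proved a universality theorem for replicator dynamics in general matrix games. Here every stage game is zero-sum, and two discrete algorithms are controlled at once. Realizing flows through polynomial and quadratic systems with attracting manifolds is an established technique; see Vakulenko (2015) and Torres de Lizaur (2021).

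**Organization.** Section 2 gives background and Section 3 states the results. Section 4 outlines the proofs, and Section 5 gives an explicit example. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Game theory

A periodic zero-sum game is a sequence of $m\times n$ matrices with $A_{t+T}=A_t$. "Almost every" and "open" refer to $\mathbb R^{mnT}$. Profiles are points $z=(x,y)\in Z=\Delta_m\times\Delta_n$. Define the skew-symmetric operators
$$J_Az=(Ay,-A^\top x),\qquad J_t=J_{A_t},\qquad S_t=J_1+\dots+J_t,\qquad S=S_T,$$
with $S_0=0$. The *average game* is $\frac1T\sum_{t=1}^TA_t$.

For almost every periodic game, the average game has a unique equilibrium $z^*$. In that case we use the following notation:

- $Z_*$ is the face of profiles supported within the support of $z^*$;
- $\Pi_*$ is its tangent space, and $P$ is the orthogonal projection onto $\Pi_*$;
- $\mu(z)$ is the total mass of $z$ outside the support of $z^*$.

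A strictly complementary equilibrium always exists (Goldman and Tucker, 1956), so every unused action is strictly suboptimal at $z^*$. Hence
$$PSz^*=0,\qquad \langle z-z^*,Sz\rangle\le-c\,\mu(z)\quad\text{for some }c>0. \tag{1}$$
Moreover, $PS$ is invertible on $\Pi_*$, since moving $z^*$ slightly along its kernel would give another equilibrium. In particular, the two players' supports have equal size.

### 2.2 Learning dynamics in games

For $w\in\mathbb R^{m+n}$, let $z\oplus w$ be obtained by multiplying each $z_i$ by $e^{w_i}$ and normalizing each player's strategy. The two algorithms, as in Feng et al. (2024), are
$$z_{t+1}=z_t\oplus\eta J_t(z_t\oplus\eta J_tz_t), \tag{Extra-MWU}$$
$$\hat z_{t+1}=\hat z_t\oplus\eta(2J_t\hat z_t-J_{t-1}\hat z_{t-1}). \tag{OMWU}$$
They start from fully mixed $z_1$ and $(\hat z_0,\hat z_1)$, respectively.

For OMWU, put $z_t=\hat z_t\oplus(-\eta J_{t-1}\hat z_{t-1})$, so that $z_{t+1}=z_t\oplus\eta J_t\hat z_t$. Its state at a time $t\equiv1\pmod T$ consists of $z=z_t$ and the bounded memory $e=J_T(\hat z_{t-1}-z_t)$. For Extra-MWU, set $e=0$. The *period map* $(z,e)\mapsto(z^+,e^+)$ advances the state by $T$ rounds. If $A_T=0$, then $e=0$ and $z=\hat z$ at these times, so both period maps act on profiles alone.

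The *logits* of a fully mixed profile are the vector $\theta=(p,q)$ with $z=\sigma(\theta):=\text{uniform}\oplus\theta$. We take $p$ and $q$ modulo constants, or equivalently with zero sum.

### 2.3 Results from dynamical systems

Let $f$ be a $C^1$ diffeomorphism defined near a compact invariant $C^1$ submanifold $M\subset\mathbb R^d$ without boundary. We call $M$ *normally attracting* if, for some $k$ and all $\xi\in M$, the map induced by $Df^k(\xi)$ on $\mathbb R^d/T_\xi M$ has norm less than $1$ and less than the minimum expansion of $Df^k(\xi)$ on $T_\xi M$.

**Proposition 2.1** (Fenichel, 1971; Hirsch et al., 1977). *A normally attracting $M$ has a neighborhood $U$ such that every $g$ sufficiently $C^1$-close to $f$ has a normally attracting invariant manifold $\iota_g(M)\subset U$ that attracts $U$ uniformly. As $g\to f$, the embedding $\iota_g$ tends to the inclusion in $C^1$.*

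If a continuous map $F$ commutes with $g$ and sends $\iota_g(M)$ into $U$, then its image is compact and $g$-invariant, so it lies in $\iota_g(M)$. Thus, if $g$ is a time-one map or a power of a near-identity map, the flow or that map also preserves $\iota_g(M)$.

**Proposition 2.2** (Lee et al., 2019). *For a $C^1$ diffeomorphism of $\mathbb R^d$, the points that converge to a fixed point having an eigenvalue of modulus greater than one form a null set.*

## 3 Main Results

**Theorem 3.1 (Periodic orbits).** *Consider periodic games whose average game has a unique equilibrium $z^*$.*

1. *For almost every game there are $\eta_0,c>0$ and a neighborhood $U$ of $z^*$ in $Z$ with the following property. For every $\eta<\eta_0$, Extra-MWU has a $T$-periodic orbit within $O(\eta)$ of $z^*$ that attracts every start in $U$, at rate $e^{-c\eta^2t}$.*
2. *If each player uses at most two actions at $z^*$, there is $\eta_0>0$ such that for every $\eta<\eta_0$ such an orbit exists and attracts every fully mixed start.*

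**Theorem 3.2 (Reversed separation).** *Let $m,n\ge3$ and $T\ge2$. There is a nonempty open set of $T$-periodic $m\times n$ games, without a common equilibrium and with a unique average equilibrium $z^*$, each of which satisfies the following for all sufficiently small $\eta$.*

1. *From a nonempty open set of starts, Extra-MWU has $\mathrm{KL}(z^*,z_t)\to\infty$ and converges to no periodic orbit of any period.*
2. *If $T\ge7$, OMWU converges from every fully mixed start to a single $T$-periodic orbit within $O(\eta)$ of $z^*$.*

*For $m=n=3$, the profile $z^*$ is fully mixed.*

Thus, for each $T\ge2$ and small steps, **(P1) holds for almost every $m\times n$ game if and only if $\min(m,n)\le2$.** By Theorem 3.1(1), the open set of starts in Theorem 3.2(1) cannot be replaced by almost every start.

The next theorem shows that convergence and divergence to the boundary are far from the only possibilities.

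**Theorem 3.3 (Independent universality).** *Let $V_E,V_O$ be smooth vector fields on nonempty compact manifolds $M_E,M_O$ without boundary, and let $\varepsilon>0$. There are a periodic zero-sum game with $A_T=0$, a number $\eta_0>0$, and open sets $U_E,U_O$ of fully mixed profiles, both containing the uniform profile, with the following property.*

*For $\eta<\eta_0$, let $F_E,F_O$ be the period maps of Extra-MWU and OMWU. For each $\star\in\{E,O\}$ there is a $C^1$ embedding $\iota:M_\star\to U_\star$ such that:*

1. *$\iota(M_\star)$ is invariant under $F_\star$ and attracts every start in $U_\star$;*
2. *$\iota^{-1}\circ F_\star^{\lfloor\eta^{-2}\rfloor}\circ\iota$ is within $C^1$-distance $\varepsilon$ of the time-one map of $V_\star$.*

Since the manifold is exactly invariant, the theorem has consequences over infinite time.

**Corollary 3.4 (Chaos at every small step size).** *There are a periodic zero-sum game and a neighborhood $U$ of the uniform profile such that, for all sufficiently small $\eta$:*

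- *OMWU converges from every start in $U$ to one fully mixed $T$-periodic orbit.*
- *Extra-MWU converges from $U$ to a compact set of fully mixed profiles at every point of which the top Lyapunov exponent is positive. From almost every start in $U$, it converges to no periodic orbit of any period.*

*In another game, the same holds with the algorithms exchanged.*

## 4 Outline of the Proof

One period changes the logits by $\eta Sz+\eta^2W(z)+O(\eta^3)$. The first term is the replicator dynamics of the average game, which conserves the KL-divergence on $Z_*$. The second term differs between the algorithms and determines the long-run behavior.

### 4.1 Proof of Theorem 3.1

For Extra-MWU, the second-order change of a corrected KL-divergence is the sum of a dissipative term and a term due to the moving equilibrium. On a $2\times2$ face the latter vanishes, which gives a global Lyapunov function. On larger faces, its quadratic part averages to zero when the rotation frequencies at $z^*$ are distinct. This gives local convergence.

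### 4.2 Proof of Theorem 3.2

We add two zero-mean oscillations to rock–paper–scissors. One changes the interaction, and the other is a bonus for the row player. Near the boundary, Extra-MWU follows a cycle of six pure profiles. The return map is a rotation in two directions and an outward translation in the third. OMWU responds to the bonus with a different phase, so the bonus can be timed to cancel from its Lyapunov estimate.

### 4.3 Proof of Theorem 3.3

We take $S=0$, so each period map is an Euler step for $W$. Concatenating suitable blocks of rounds adds their fields. A block of nine rounds gives damping. Blocks of four rounds give quadratic couplings, with independent coefficients for the two algorithms. These suffice to realize any polynomial vector field on an attracting manifold.

## 5 An Explicit Example

Theorem 3.2(1) holds for every game sufficiently close to the $2$-periodic game
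$$A_1=\begin{pmatrix}-2&0&2\\12&11&13\\-10&-11&-15\end{pmatrix},\qquad A_2=\begin{pmatrix}2&-2&0\\-10&-11&-15\\8&13&15\end{pmatrix}.$$
Its average is rock–paper–scissors. This is the game (8) below with $T=2$ and $\gamma_1=12$. Its outward drift, given by (10), is $\mathcal G=-15+18>0$.

## 6 Conclusion

The advantage of extra-gradient over optimism in periodic games depends on the common equilibrium. Without it, Extra-MWU generically keeps local stability. Its global stability can fail robustly as soon as both players have three actions, even in games where OMWU is globally stable.

The results have three limitations. The threshold $\eta_0$ depends on the game, including its period. The escaping starts in Theorem 3.2 depend on $\eta$, with some probabilities polynomially small in $\eta$. The games in Theorem 3.3 have average zero, and their size and period depend on the target flows. We do not know whether a bounded period suffices there.

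# Supplementary Material

Constants $c,C>0$, and those in $O(\cdot)$, may depend on the game but never on $\eta$.

## A The Period Map

Let $H(x)=\operatorname{diag}(x)-xx^\top$ and $H=H(z)=\operatorname{diag}(H(x),H(y))$. Write $h=\operatorname{tr}H$ and $\langle v,w\rangle_H=\langle v,Hw\rangle$. Then
$$|w|_{H(x)}^2=\sum_{i<j}x_ix_j(w_i-w_j)^2,\qquad h(x)=2\sum_{i<j}x_ix_j. \tag{2}$$
For bounded $w$, (2) shows that $h(z\oplus w)$ and $h(z)$ agree up to a constant factor. The second and third derivatives of $w\mapsto\log\sum_ix_ie^{w_i}$ are central moments, and are therefore $O(h(x))$. Taylor's formula gives, uniformly on $Z$,
$$\begin{aligned}z\oplus w&=z+Hw+O(h|w|^2),\\ \mathrm{KL}(z',z\oplus w)-\mathrm{KL}(z',z)&=\langle z-z',w\rangle+\tfrac12|w|_H^2+O(h|w|^3),\end{aligned} \tag{3}$$
the second line whenever $\mathrm{KL}(z',z)<\infty$. Define
$$W(z)=\sum_{t=1}^TJ_tH(z)Y_tz,\qquad Y_t=\begin{cases}S_t&\text{for Extra-MWU},\\S_{t-1}+J_{t-1}&\text{for OMWU}.\end{cases} \tag{4}$$

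**Lemma A.1.** *The period map has the form $z^+=z\oplus X$, where*
$$X=\eta Sz+\eta^2\big(W(z)+J_1H(z)e\big)+\eta^3R_1,\qquad e^+=\eta R_2.$$
*Here $R_1,R_2$ are smooth in $(z,e,\eta)$, up to the boundary of $Z$, and are $O(h(z))$. From the second period onward,*
$$X=\eta Sz+\eta^2W(z)+O(\eta^3h(z)). \tag{5}$$
*For Extra-MWU, (5) holds in every period.*

*Proof.* We have $X=\eta\sum_tJ_t(z\oplus w_t)$, where each $w_t$ is smooth in $(z,e,\eta)$. The update rules give $w_t=\eta Y_tz+O(\eta^2)$, with an additional $\eta e$ when $t=1$. Now apply (3).

For OMWU, $e^+=J_T(z\oplus w_T-z\oplus X)=O(\eta h(z))$, which is also $O(\eta h(z^+))$. So the memory term is absorbed in the error after one period. ∎

## B Proof of Theorem 3.1

### B.1 The second-order change of the divergence

We treat both algorithms. Write $u=(u_x,u_y)=z-z^*$ and $H_*=H(z^*)$. On $Z_*$ we have $H=PHP$, and $H_*$ is invertible on $\Pi_*$. Let $\ell\in\Pi_*$ solve $PSH_*\ell=PW(z^*)$, and define
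$$Q(z)=\langle u,W(z)\rangle+\tfrac12|Sz|_H^2+\langle\ell,Sz\rangle_H.$$
On $Z_*$, we substitute $z=z^*+u$ and use skew-symmetry, (1), and the identity
$$\sum_t\langle J_tu,S_tu\rangle_H=\tfrac12|Su|_H^2+\tfrac12\sum_t|J_tu|_H^2.$$
This gives
$$Q=Q_0+\langle u,\Lambda(H)\rangle,\qquad \Lambda(H)=P\Big(\sum_tJ_tHY_tz^*-SH\ell\Big), \tag{6}$$
where
$$Q_0=\begin{cases}-\frac12\sum_t|J_tu|_H^2&\text{for Extra-MWU},\\[2pt] \frac12\sum_t|J_tu|_H^2-\sum_t\langle J_tu,J_{t-1}u\rangle_H&\text{for OMWU}.\end{cases}$$
The map $\Lambda$ is linear, and $\Lambda(H_*)=0$.

**Lemma B.1.** *Suppose $z^*$ is not pure. On $Z_*$,*
$$h(x)|u_y|^2+h(y)|u_x|^2\ge c\,h(z)|u|^2,\qquad |\langle u,\Lambda(H)\rangle|\le C\|\Lambda\|\,h(z)|u|^2, \tag{7}$$
*with constants locally uniform for $z^*$ in the relative interior of the face. If $\Lambda(H)=PSHw$ on $Z_*$ for a fixed vector $w$, then $\Lambda(H)=0$ on $Z_*$.*

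*Proof.* By compactness, $h(y)+|u_y|^2\ge c$. Multiplying by $h(x)|u_x|^2$ gives
$$c\,h(x)|u_x|^2\le h(y)|u_x|^2+2h(x)|u_y|^2.$$
Together with the symmetric bound, this proves the first inequality.

For the second, $|\Lambda(H)|\le C\|\Lambda\|\min(h,|u|)$, while $\max(h,|u|)\ge c$. For the last assertion, $PSH_*w=0$ forces $Pw=0$. ∎

### B.2 A convergence criterion

The function $\zeta\mapsto Q(z^*\oplus\zeta)$ on $\Pi_*$ vanishes at $0$ together with its gradient. Let $Q_2$ be its quadratic part. The linear flow $\dot\zeta=PSH_*\zeta$ preserves the norm $|\zeta|_{H_*}$. Let $\bar Q$ be the time average of $Q_2$ along this flow.

**Proposition B.2.** *For either algorithm and all sufficiently small $\eta$, the following hold.*

1. *If $\bar Q$ is negative definite, the period map has a fixed point within $O(\eta)$ of $(z^*,0)$. It attracts every state with $z$ in an $\eta$-independent neighborhood $U$ of $z^*$, at rate $e^{-c\eta^2t}$.*
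2. *If $Q\le-c\,h(z)|u|^2$ on $Z_*$, then (1) applies and the fixed point attracts every fully mixed start.*

*Both hypotheses hold trivially when $z^*$ is pure.*

*Proof of (1).* On $Z_*$, the equations $\eta^{-1}PX=0$ and $e=e^+$ are smooth at $\eta=0$, where they read $PSz=0$ and $e=0$. The implicit function theorem gives a fixed point $(z_\eta,e_\eta)=(z^*,0)+O(\eta)$.

First consider states on the face. Write $z=z_\eta\oplus\zeta$ with $\zeta\in\Pi_*$, and $\tilde e=e-e_\eta$. Subtracting the fixed-point equations in Lemma A.1 gives
$$\zeta^+-\zeta=\eta PS(z-z_\eta)+\eta^2P\big(W(z)-W(z_\eta)\big)+O(\eta^2|\tilde e|+\eta^3|\zeta|)$$
and $|\tilde e^+|\le C\eta(|\zeta|+|\tilde e|)$.

By (3) and skew-symmetry, the change of $\mathrm{KL}(z_\eta,z)$ has no term of order $\eta$. Its leading quadratic term in $\zeta$ is $\eta^2Q_1(\zeta)$, where
$$Q_1(\zeta)=\langle H_*\zeta,DW[\zeta]\rangle+\tfrac12|SH_*\zeta|_{H_*}^2.$$
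Here derivatives are taken in logit coordinates at $z^*$.

We have $Q_2-Q_1=\langle\dot\zeta,DH[\zeta]\ell\rangle$. Since $H$ is a Hessian in these coordinates, $DH$ is a symmetric trilinear form. So this difference is the time derivative of $\frac12\langle\zeta,DH[\zeta]\ell\rangle$, and $Q_1$ also has average $\bar Q$.

The linear flow acts by isometries on the finite-dimensional space of quadratic forms. That space is therefore the direct sum of the kernel and the range of the generator. Hence there is a quadratic form $G$ with $Q_1+\dot G=\bar Q$. Set
$$L=\mathrm{KL}(z_\eta,z_\eta\oplus\zeta)+\eta G(\zeta)+K\eta^2|\tilde e|^2.$$
The estimates above give
$$L^+-L\le\eta^2\Big[\bar Q(\zeta)-K|\tilde e|^2+C|\zeta||\tilde e|+C|\zeta|^3+C(\eta+K\eta^2)(|\zeta|^2+|\tilde e|^2)\Big].$$
Choose $K$ large, and then restrict $|\zeta|$ and $\eta$ to be small. Then $L$ is comparable to $|\zeta|^2+\eta^2|\tilde e|^2$, and $L^+\le(1-c\eta^2)L$.

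Off the face, let $\bar z\in Z_*$ be obtained by conditioning each strategy on the equilibrium support, and define $\zeta$ from $\bar z$. We have $|z-\bar z|=O(\mu)$. Replacing $\bar z$ by $z$ changes $\zeta^+$ and $\tilde e^+$ by $O(\eta\mu)$, so it changes $L^+$ by $O(\eta\mu(|\zeta|+\eta))$.

Strict complementarity gives $\mu^+\le(1-c\eta)\mu$ near $z^*$. Hence $L+\mu$ contracts by a factor $1-c\eta^2$ in a fixed neighborhood of $z^*$. A small sublevel set of $L+\mu$ is forward invariant. Since the memory is bounded, for small $\eta$ this set contains all states with $z$ in some fixed neighborhood $U$.

*Proof of (2).* The hypothesis makes $Q_2$, and hence $\bar Q$, negative definite. It remains to show that every trajectory enters $U$.

Let $L_0=\mathrm{KL}(z^*,z)+\eta\langle\ell,z\rangle$. From the second period onward, (3) and (5) give
$$L_0^+-L_0=\eta\langle u,Sz\rangle+\eta^2Q(z)+O(\eta^3h(z)).$$
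Both $Q$ and $h$ are Lipschitz, so by (1),
$$L_0^+-L_0\le-c\eta\mu-\eta^2h(\bar z)\big(c|\bar z-z^*|^2-C\eta\big).$$
Outside $U$, either $\mu$ or $|\bar z-z^*|$ is bounded below. For small $\eta$, the right side is then at most $-c\eta$ or $-c\eta^2h(\bar z)$, respectively. The second case occurs only when $z^*$ is not pure.

Suppose a trajectory never enters $U$. Then $L_0$ decreases, so $\mathrm{KL}(z^*,z)$ stays bounded. This keeps $h(\bar z)$ bounded below when $z^*$ is not pure. Thus $L_0\to-\infty$, contradicting $L_0\ge-C\eta$. ∎

### B.3 Completing the proof

For Extra-MWU, Cauchy–Schwarz gives $Q_0\le-\frac1{2T}|Su|_H^2$.

*Part (2).* The pure case is immediate. Otherwise $\Pi_*$ is a plane, so each skew operator $PJ_tP$ is a multiple of $PSP$. By Lemma B.1, $\Lambda(H)=0$ on $Z_*$. By (2), $|Su|_H^2$ is a positive multiple of $h(x)|u_y|^2+h(y)|u_x|^2$. Now apply (7) and Proposition B.2(2).

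*Part (1).* A singular value decomposition in the $H_*$ inner product puts the linear flow in the form
$$\dot p_i=\omega_iq_i,\qquad\dot q_i=-\omega_ip_i,\qquad\omega_i>0,$$
where $p$ belongs to the first player and $q$ to the second.

The first player's component of $\Lambda(H)$ depends only on $y$, and the second player's only on $x$. Thus the quadratic part of $\langle u,\Lambda(H)\rangle$ is a combination of the products $p_iq_j$. If the $\omega_i$ are distinct, each of these has time average zero. The quadratic part of $Q_0$ is negative definite, so Proposition B.2(1) applies.

It remains to check that the $\omega_i$ are distinct for almost every game. Fix supports of size $k$. Then $z^*$ is a rational function of the corresponding $k\times k$ submatrix of the average game, and so is the discriminant of the characteristic polynomial of $PSH_*$ on $\Pi_*$. This discriminant is nonzero at any submatrix with zero row and column sums and $k-1$ distinct positive singular values, for which $z^*$ is uniform. Its zero set is therefore null. There are finitely many supports, so the proof is complete. ∎

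## C Proof of Theorem 3.2

### C.1 The games

Let
$$R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad B=\begin{pmatrix}2&-1&-1\\1&1&-2\\-3&0&3\end{pmatrix},\qquad a=\begin{pmatrix}0\\1\\-1\end{pmatrix}.$$
Both matrices have zero row and column sums. Put $k_t=\cos(2\pi t/T)$. For a $T$-periodic sequence $\gamma$ with $\gamma_0=0$, the *base game* is
$$A_t=R+k_tB+(\gamma_t-\gamma_{t-1})\,a\mathbf 1^\top. \tag{8}$$
Its average is $R$. Choose $\gamma$ so that $\sum_tk_t\gamma_t$ is negative enough to make (10) below positive. For $T\ge7$, require also
$$\sum_tk_t(2\gamma_{t-1}-\gamma_{t-2})=0. \tag{9}$$
These requirements are compatible. Indeed, the zero-mean sequences $k_t$ and $2k_{t+1}-k_{t+2}$ are linearly independent, because $2e^{2\pi i/T}-e^{4\pi i/T}$ is not real.

For larger $m,n$, call these three actions the *core*. Give extra rows the entry $-K$ against core columns, give extra columns the entry $K$ against core rows, and put zeros elsewhere. For large $K$, each extra action is worse than every core action by at least $1$, in every round and against every opposing action. This remains true for nearby games.

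For games near the base game, the average equilibrium $z^*$ is unique and close to uniform on the core. A common equilibrium would have to equal $z^*$. But $PJ_tz^*\ne0$ for some $t$, since $\gamma$ is not constant. So there is no common equilibrium.

### C.2 OMWU converges

Let $T\ge7$. For the base game, $PY_tz^*=(2\gamma_{t-1}-\gamma_{t-2})(a,0)$ and $PJ_tP=P(J_R+k_tJ_B)P$. By (9), the terms of $\Lambda$ involving $B$ cancel. Thus $\Lambda(H)$ has the form $PSHw$, and it vanishes by Lemma B.1.

Using $\sum k_t^2=T/2$ and $\sum k_tk_{t-1}=(T/2)\cos(2\pi/T)$, we get
$$Q_0=-\frac T2|J_Ru|_H^2-\frac T2\Big(\cos\frac{2\pi}T-\frac12\Big)|J_Bu|_H^2.$$
Both coefficients are negative.

Let $d$ be a difference of two distinct unit vectors in $\mathbb R^3$. Then $Rd\neq0$, $d^\top Rd=0$, and $d^\top Bd\in\{3,6,9\}$. Hence both $\{Rd,Bd\}$ and $\{R^\top d,B^\top d\}$ span the zero-sum plane. By (2), for all $z\in Z_*$ and all $u\in\Pi_*$,
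$$Q_0\le-c\big(h(x)|u_y|^2+h(y)|u_x|^2\big).$$
Under a small perturbation of the game, this form changes by $o(1)h(z)|u|^2$, and $\|\Lambda\|=o(1)$. By (6) and (7), $Q\le-c\,h(z)|u|^2$ on $Z_*$ for every nearby game. Proposition B.2 now proves part (2).

### C.3 An elliptic cycle

From now on we consider Extra-MWU in a game near the base game, and $\theta\in\Pi_*$ denotes the core logits. Let $v_0,\dots,v_5$, indexed modulo $6$, be the pure profiles with action pairs
$$(1,3),\ (1,2),\ (3,2),\ (3,1),\ (2,1),\ (2,3).$$
Define
$$d_j=v_{j+1}-v_j,\qquad s_j=PSv_j,\qquad \tau_j(\theta)=\langle d_j,\theta\rangle,\qquad E_j(\theta)=\langle v_j-z^*,\theta\rangle.$$
Skew-symmetry gives $\tau_j(s_j)=\tau_j(s_{j+1})=:\kappa_j$, and with (1) it gives $E_j(s_j)=0$. For the base game $\kappa_j=2T$, so $\kappa_j>0$ nearby.

Let $\pi_j$ be the projection onto $\Sigma_j=\ker\tau_j\subset\Pi_*$ along $s_j$. The return map on $\Sigma_0$ is $\mathcal R=\pi_6\cdots\pi_1$.

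**Lemma C.1.** *For all games near the base game:*

1. *$E_{j+1}\circ\pi_{j+1}=E_j$ on $\Sigma_j$, and $\mathcal R$ is conjugate to a nontrivial rotation on $\Sigma_0\cap\ker E_0$.*
2. *There is a closed hexagon with corners $o_j=\pi_jo_{j-1}$ and $E_0(o_0)>0$. Each $o_j-o_{j-1}$ is a positive multiple of $s_j$. The pure profiles that maximize the logits at $o_j$ are exactly $v_j$ and $v_{j+1}$.*

*Proof.* We have $E_j=E_{j+1}$ on $\Sigma_j$ and $E_{j+1}(s_{j+1})=0$, which gives the first identity.

Equip $\Sigma_j$ with the volume form obtained by inserting $s_j$ into that of $\Pi_*$. Since $s_j-s_{j-1}\in\Sigma_{j-1}$, the map $\pi_j:\Sigma_{j-1}\to\Sigma_j$ preserves these forms. Hence $\mathcal R$ has determinant $1$, and so does its restriction to $\ker E_0$.

For the base game, exchanging the players and increasing all action labels by one modulo $3$ commutes with $J_R$ and sends $v_j$ to $v_{j+1}$. Use the coordinates $(p_1-p_3,\,p_1-p_2,\,q_2-q_1)$ on $\Sigma_0$, and transport them to each $\Sigma_j$ by this symmetry. Since $s_1=T((-1,0,1),(0,1,-1))$, each $\pi_j$ has the matrix
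$$\begin{pmatrix}1/2&0&1\\1&0&0\\-1/2&1&0\end{pmatrix}.$$
Its characteristic polynomial is $(\lambda-1)(\lambda^2+\lambda/2+1)$. The sixth powers of the two nonreal roots sum to $-7/64$, so $\mathcal R$ has trace in $(-2,2)$ on $\ker E_0$. The fixed vector $(2,2,1)$ corresponds to $p=(2,0,0)$ and $q=(0,1,1)$, and it satisfies (2).

Under perturbation, the determinant remains $1$ and the trace remains in $(-2,2)$. The simple eigenvalue $1$ persists because $E_0$ is preserved, and its eigenvector varies continuously. The remaining conditions in (2) are strict inequalities. ∎

By Lemma C.1, $\mathcal R$ preserves a norm on $\Sigma_0$. Transport this norm to the other $\Sigma_j$, so that each $\pi_j:\Sigma_{j-1}\to\Sigma_j$ is an isometry.

### C.4 The outward drift

Define
$$D_j=s_{j+1}-s_j,\qquad w_j=\sum_t\langle d_j,S_tv_j\rangle PJ_td_j,\qquad b_j=\frac{w_j}{\kappa_j}-\frac{D_j}2.$$
By skew-symmetry, all three lie in $\Sigma_j$, and
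$$E_j(b_j)=\frac{\kappa_j}2-\frac1{\kappa_j}\sum_t\langle d_j,S_tv_j\rangle\langle d_j,J_t(v_j-z^*)\rangle.$$
Let $\mathcal G=\sum_{j=0}^5E_j(b_j)$.

For the base game, put $\alpha_j=\langle d_j,(a,0)\rangle$ and $\beta_j=\langle d_j,J_Bv_j\rangle$. Direct calculation gives
$$\alpha=(0,-1,0,2,0,-1),\qquad\beta=(0,1,3,4,3,1).$$
The two inner products in the formula for $E_j(b_j)$ equal $\sum_{i\le t}(2+k_i\beta_j)+\gamma_t\alpha_j$ and $2+k_t\beta_j$. Since $\sum\alpha_j=0$ and $\sum\alpha_j\beta_j=6$,
$$\mathcal G=-\frac1{4T}\sum_{j,t}(2+k_t\beta_j)^2-\frac3T\sum_tk_t\gamma_t. \tag{10}$$
This is positive by our choice of $\gamma$, and it stays positive for nearby games.

Consider the recursion
$$\xi_{j+1}=\pi_{j+1}(\xi_j+\eta b_j),\qquad \xi_j\in\Sigma_j. \tag{11}$$
Six steps give $\xi\mapsto\mathcal R\xi+\eta b$, where $E_0(b)=\mathcal G$. Since $I-\mathcal R$ is invertible on $\Sigma_0\cap\ker E_0$, we can write $b=6g\,o_0+(I-\mathcal R)b'$ with $g>0$. The solution starting at $\rho_0o_0+\eta b'$ therefore satisfies, uniformly in $j$,
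$$\xi_j=\rho_jo_j+O(\eta),\qquad\rho_j:=\rho_0+g\eta j. \tag{12}$$

### C.5 Extra-MWU follows the drift

Let $\bar o_j$ be the midpoint of $[o_{j-1},o_j]$, and let $\Gamma_j=[\bar o_j,o_j]\cup[o_j,\bar o_{j+1}]$. By Lemma C.1, $\tau_j(\bar o_j)<0<\tau_j(\bar o_{j+1})$. On $\Gamma_j$, each core action not used by $v_j$ or $v_{j+1}$ has a logit at least a fixed margin below its player's maximum.

Set $\rho_0=C_1\log(1/\eta)$, with $C_1$ a large constant. Take any fully mixed start with $|\theta-\rho_0\bar o_0|<1$ and $\mu<\eta$. These starts form a nonempty open set. By domination, after $k$ periods $\mu\le2\eta e^{-\eta k}$. So the sum of $\eta\mu$ over all periods is $O(\eta)$.

Divide the orbit of the period map into *passages*. Passage $j$ begins at $\theta^{(j)}$, where $\theta^{(0)}$ is the start. It ends at the first iterate $\theta^{(j+1)}$ with $\tau_j\ge\rho_{j+1}\tau_j(\bar o_{j+1})$. From now on, $\xi_j$ denotes $\pi_j\theta^{(j)}$.

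**Lemma C.2.** *There is $\delta>0$ such that the following holds for small $\eta$. If $\|\xi_j-\rho_jo_j\|\le\delta\rho_j$, then passage $j$ ends, stays within $O(\delta\rho_j)$ of $\rho_j\Gamma_j$, and satisfies*
$$\xi_{j+1}=\pi_{j+1}(\xi_j+\eta b_j)+O\Big(\eta^2+\sum_{\text{passage }j}\eta\mu\Big).$$

*Proof.* The pair $(\pi_j\theta,\tau_{j-1}(\theta))$ gives linear coordinates on $\Pi_*$. By the previous stopping rule or the initial condition, $\tau_{j-1}(\theta^{(j)})=\rho_j\tau_{j-1}(\bar o_j)+O(1)$. Hence $\theta^{(j)}=\rho_j\bar o_j+O(\delta\rho_j)$.

Write $\tau=\tau_j(\theta)$, $\psi(\tau)=\log(1+e^\tau)$ and $\chi=\psi'$. Define
$$\mathcal I(\theta)=\pi_j\theta-\psi(\tau)D_j/\kappa_j.$$
Then $\theta=\mathcal I+(\tau s_j+\psi(\tau)D_j)/\kappa_j$, and $\psi(\tau)=\max(\tau,0)+O(1)$.

Suppose that, so far in the passage, $\|\mathcal I-\rho_jo_j\|\le2\delta\rho_j$ and $\tau$ has increased. Then $\theta$ is within $O(\delta\rho_j)$ of $\rho_j\Gamma_j$. For small $\delta$, the margin on $\Gamma_j$ gives
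$$z=v_j+\chi(\tau)d_j+O(\omega),\qquad H=\chi'(\tau)d_jd_j^\top+O(\omega),\qquad\omega:=e^{-c\rho_j}+\mu.$$
By (4), (5) and $\langle d_j,S_td_j\rangle=0$,
$$\theta^+-\theta=\eta(s_j+\chi D_j)+\eta^2\chi'w_j+O(\eta^3\chi'+\eta\omega).$$
In particular, $\tau^+-\tau=\eta\kappa_j+O(\eta^3\chi'+\eta\omega)$, which lies in $[\eta\kappa_j/2,\,2\eta\kappa_j]$.

Since $|\chi''|\le\chi'$, expanding $\psi$ to second order and then $\chi$ to first order gives
$$\begin{aligned}\mathcal I^+-\mathcal I&=\eta^2\chi'\big(w_j-\kappa_jD_j/2\big)+O(\eta^3\chi'+\eta\omega)\\&=\eta b_j\big(\chi(\tau^+)-\chi(\tau)\big)+O(\eta^3\chi'+\eta\omega).\end{aligned}$$
There are $O(\rho_j/\eta)$ steps, and $\sum\eta\chi'(\tau)=O(1)$. For large $C_1$, we have $\rho_je^{-c\rho_j}\le\eta^2$. The errors therefore sum to $O(\eta^2+\sum\eta\mu)$, and the main terms telescope. In particular, $\mathcal I$ moves by only $O(\eta)$, so our supposition holds by induction throughout the passage.

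At the beginning, $\tau\le-c\rho_j$. Up to errors $O(e^{-c\rho_j})$, this gives $\chi=0$ and $\mathcal I=\xi_j$. At the end, $\tau\ge c\rho_j$. Up to the same errors, this gives $\chi=1$ and $\mathcal I=\theta-\tau s_{j+1}/\kappa_j$, so $\pi_{j+1}\mathcal I=\xi_{j+1}$. The claim follows. ∎

The linear parts of (11) are isometries, so the errors in Lemma C.2 accumulate additively. Comparing with (12), we obtain by induction, for small $\eta$,
$$\|\xi_j-\rho_jo_j\|\le C(1+\eta^2j)\le\delta(\rho_0+g\eta j)=\delta\rho_j.$$
Thus Lemma C.2 applies for every $j$.

During passage $j$, some core probability is $O(e^{-c\rho_j})$. Logits change by only $O(\eta)$ within a period, so $\mathrm{KL}(z^*,z_t)\to\infty$. The trajectory also spends arbitrarily long intervals arbitrarily close to each of six distinct pure profiles. It therefore converges to no periodic orbit. ∎

## D Proof of Theorem 3.3

Both players will have $N$ actions. Let $\Pi_N$ be the zero-sum subspace of $\mathbb R^N$. Write $W_E,W_O$ for the two fields (4), viewed modulo constants as fields on the logit space $\Pi_N\times\Pi_N$. All approximations of fields are in $C^1$ on compact sets.

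### D.1 Building vector fields from games

A *block* is a finite sequence of matrices whose sum and last matrix are both zero. A concatenation of blocks is a block. By (4), concatenation adds the pairs $(W_E,W_O)$.

**Lemma D.1.** *Let $\lambda>0$, $\lambda_E=4\lambda$ and $\lambda_O=\lambda$. For each $\star\in\{E,O\}$, let $\Lambda_\star$ be any linear map from symmetric matrices to $\Pi_N$. There are blocks whose two fields simultaneously approximate*
$$-\lambda_\star N^2\big(H(y)x,\ H(x)y\big)+\big(\Lambda_\star(H(y)),\ \Lambda_\star(H(x))\big).$$

*Proof.* First take $A_t=k_tN\sqrt\lambda\,I$ with $k=(1,1,1,1,-1,-1,-1,-1,0)$. We have $J_IHJ_Iz=-(H(y)x,H(x)y)$. In (4), its coefficient is $\lambda N^2$ times
$$1+2+3+4-3-2-1=4\quad\text{for Extra-MWU},$$
$$2+3+4-5-2-1=1\quad\text{for OMWU}.$$
This gives the first term.

Next take any matrix $A$, vectors $a,b$, and numbers with $k_1+k_2+k_3=0$. Put $A'=a\mathbf 1^\top-\mathbf 1b^\top$. Modulo constants, $J_{A'}z=(a,b)$ and $J_{A'}H=0$. The block
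$$\delta k_1A+\delta^{-1}A',\qquad\delta k_2A-\delta^{-1}A',\qquad\delta k_3A,\qquad0$$
therefore has
$$W_E=k_1J_AH\tbinom ab+O(\delta^2),\qquad W_O=(2k_2-k_3)J_AH\tbinom ab+O(\delta^2).$$
The pair $(k_1,2k_2-k_3)$ ranges over all of $\mathbb R^2$. Taking $a=0$ produces the field $(AH(y)b,0)$, and sums of maps $H\mapsto AHb$ give every linear map of $H$. Taking $b=0$ does the same for the second player. Concatenate these blocks and let $\delta\to0$. ∎

Let $N=4K$. For $1\le i\le2K$, let $f_i$ and $\bar f_i$ be the difference and the sum of the unit vectors numbered $2i-1$ and $2i$. Put $l_i(q)=\langle f_i,q\rangle$. Call a map $G:\Pi_N\to\Pi_N$ *admissible* if its components are linear combinations of $1$, the $l_i$, and the products $l_il_j$ with $i\ne j$.

**Lemma D.2.** *Let $G_E,G_O$ be admissible. There are blocks and scales $r>0$ for which the two rescaled fields $r^{-1}W_\star(\sigma(r\theta))$ simultaneously approximate*
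$$\dot p=-\lambda_\star p+G_\star(q),\qquad\dot q=-\lambda_\star q+G_\star(p). \tag{13}$$

*Proof.* For $(x,y)=\sigma(rp,rq)$, we have $y=(\mathbf 1+rq)/N+O(r^2)$, and likewise for $x$. As $r\to0$, we get $r^{-1}N^2H(y)x\to p$, together with
$$f_i^\top H(y)f_i\to\frac2N,\qquad \frac{f_i^\top H(y)\bar f_i}{r}\to\frac{N-2}{N^2}\,l_i(q),\qquad \frac{f_i^\top H(y)f_j}{r^2}\to-\frac{l_i(q)l_j(q)}{N^2}\quad(i\neq j).$$
Thus each admissible $G(q)$ is a limit of $r^{-1}\Lambda_r(H(y))$ for linear maps $\Lambda_r$. The same holds with the players exchanged. Fix $r$ small and apply Lemma D.1. ∎

### D.2 Realizing an arbitrary flow

**Lemma D.3.** *Let $V$ be a smooth field on a compact manifold $M$ without boundary, and let $\varepsilon>0$. There is $K$ such that, for all sufficiently large $\lambda_\star$, some admissible system (13) has a normally attracting copy of $M$ through the origin. On this copy, its time-one map is within $\varepsilon/2$ of that of $V$ in $C^1$. The same $K$ can serve two given targets.*

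*Proof.* **Step 1: a polynomial field.** Embed $M$ in $\mathbb R^d$ and extend $V$ to a tubular neighborhood. Add a large multiple of the field that sends each point toward its nearest point on $M$, with speed equal to the distance. This makes $M$ normally attracting.

Approximate the result in $C^1$ by a polynomial field $\mathcal V$ of degree at most $D$. By Proposition 2.1, $\mathcal V$ has a normally attracting copy $M'$ of $M$ with the required time-one map. Translate so that $0\in M'$. Two targets can use the same $d$ and $D$.

**Step 2: a quadratic lift.** Let $\nu(\xi)=(\xi^\alpha)_{1\le|\alpha|\le D}\in\mathbb R^K$ be the vector of monomials. Choose linear coordinates $q=(q^1,q^2,q^0)$ on $\Pi_N$ with $q^1=(l_1,\dots,l_K)$ and $q^2=(l_{K+1},\dots,l_{2K})$. Index $q^1$ and $q^2$ by the multi-indices $\alpha$.

For $|\alpha|=1$, put $\mathcal N_\alpha(q)=q^1_\alpha$. For $|\alpha|\ge2$, split $\alpha=\alpha'+\alpha''$ with both parts nonzero, and put $\mathcal N_\alpha(q)=q^1_{\alpha'}q^2_{\alpha''}$. Then $\mathcal N(\nu,\nu,0)=\nu$.

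The polynomial $D\nu\cdot\mathcal V$ has degree less than $2D$. Hence there is a map $\mathcal P$, whose components are combinations of $1$, $q^1_\alpha$ and $q^1_\alpha q^2_\beta$, such that $\mathcal P(\nu,\nu,0)=D\nu\cdot\mathcal V$. The map
$$G_\star=(\lambda_\star\mathcal N+\mathcal P,\ \lambda_\star\mathcal N+\mathcal P,\ 0)$$
is admissible. The manifold
$$\mathcal Y=\{p=q=(\nu(\xi),\nu(\xi),0):\xi\in\mathbb R^d\}$$
is invariant for (13) and carries exactly the dynamics $\dot\xi=\mathcal V(\xi)$. It contains a copy $M''$ of $M'$ through the origin.

**Step 3: attraction in the remaining directions.** Write (13) as $\lambda_\star\mathcal F_0+\mathcal F_1$, where $\mathcal F_1$ consists of the $\mathcal P$ terms. Put $\xi=(p^1_\alpha)_{|\alpha|=1}$, and order coordinates transverse to $\mathcal Y$ as follows:

1. $p^0$, $q^0$, $p^1-p^2$ and $q^1-q^2$;
2. $p^1_\alpha-q^1_\alpha$ for $|\alpha|=1$;
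3. $p^1_\alpha-\xi^\alpha$ and $q^1_\alpha-\xi^\alpha$ for $|\alpha|\ge2$, by increasing degree.

In these coordinates, the transverse linearization of $\mathcal F_0$ along $\mathcal Y$ is triangular. Its diagonal entries in the three groups are $-1$, $-2$ and $-1$, and all its entries are bounded on $M''$. After a constant diagonal rescaling, its symmetric part is at most $-\frac12I$. So along $M''$, directions transverse to $\mathcal Y$ contract at rate at least $\lambda_\star/2-C$, with $C$ independent of $\lambda_\star$.

The full normal derivative along $M''$ is block triangular. One diagonal block is the normal derivative $\Phi_t$ of $M'$ in $\mathbb R^d$. It satisfies $\|\Phi_t^{-1}\|\le Ce^{Ct}$, independently of $\lambda_\star$. The other is the transverse block just estimated. For large $\lambda_\star$, variation of constants bounds the full normal derivative by a constant times $\|\Phi_t\|$. Hence $M''$ is normally attracting. ∎

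### D.3 Completing the proof

Apply Lemma D.3 to both targets, with $\lambda_E=4\lambda$, $\lambda_O=\lambda$ and $\lambda$ large. By Lemma D.2, choose one block and one scale $r$ whose two rescaled fields approximate the resulting systems as closely as we wish. Repeat this block periodically. The game is now fixed, with $S=0$ and $A_T=0$.

By Lemma A.1, each period map has the form
$$F_\star(\theta)=\theta+\eta^2W_\star(\sigma(\theta))+O(\eta^3),$$
with the error bounded in $C^1$. For small $\eta$ it is a diffeomorphism of the logit space. Convergence of Euler's method, applied also to the variational equation, shows that $F_\star^{\lfloor\eta^{-2}\rfloor}$ tends in $C^1$ on compact sets to the time-one map of $W_\star\circ\sigma$.

After rescaling by $r$, Proposition 2.1 therefore applies for all small $\eta$. It gives the embeddings and the estimate in (2). It also gives attracted neighborhoods that do not depend on $\eta$ and contain the origin, which is the uniform profile. By the remark after Proposition 2.1, $F_\star$ itself preserves the manifold, so all its iterates are attracted. ∎

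*Proof of Corollary 3.4.* Let $M_O$ be a point. Let $V_E$ be an Anosov flow, such as the suspension of a hyperbolic automorphism of the torus. Take $U=U_E\cap U_O$.

In an adapted metric, the time-one map of $V_E$ has a strictly invariant, uniformly expanded cone field. This property is $C^1$-open. For small $\varepsilon$, every point of $\iota(M_E)$ therefore has an exponentially growing tangent vector. In particular, every periodic orbit in $\iota(M_E)$ has a multiplier of modulus greater than one.

Any periodic orbit approached from $U$ lies in $\iota(M_E)$. Applying Proposition 2.2 to $F_E^k$ for every $k\ge1$ shows that the starts converging to such orbits form a null set. Exchanging the two targets gives the last assertion. ∎
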